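\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,graphicx}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pl}{\mathcal{P}}

\title{On the Optimal Rate of Compressed Consensus and Stochastic Optimization over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast agents on a static directed graph can average their vectors with compressed messages. Suppose that a message has a fraction $\omega$ of the length of a vector, and that each agent sees only the combination of messages prescribed by a mixing matrix. For every mixing matrix, the best linear algorithm finds the exact average in at least $\max\{(2-1/\nu)/\omega,\,D\}$ and at most $(2-1/\nu)\lceil 1/\omega\rceil+3D$ rounds. Here $D$ is the diameter and $\nu$ is a fractional matroid matching number of the matrix. The spectral gap plays no role. Through a Brascamp--Lieb inequality, the same constant gives the optimal linear rate of all algorithms, linear or not, as the word length grows. If agents can read their neighbors' messages separately, we find the optimal linear rate exactly, for every directed graph and all bit budgets. Finally, we show that these rates determine the communication needed for strongly convex stochastic optimization with Lipschitz Hessians.
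\end{abstract}

\section{Introduction}\label{sec:intro}

We consider $n\ge2$ agents on a directed network that jointly solve
\begin{align}\label{eq:opt}
\min_{\x\in\R^d}\Big[f(\x):=\frac1n\sum_{i=1}^n f_i(\x)\Big],
\end{align}
where only agent $i$ has access to stochastic gradients of $f_i$. The choice $f_i(\x)=\|\x-\x_i\|^2$ gives the average consensus problem, in which every agent must find
\begin{align}\label{eq:cons}
\bar\x:=\frac1n\sum_{i=1}^n\x_i .
\end{align}

The standard tool on directed networks is push-sum~\cite{KDG,NO}. It multiplies the agents' vectors repeatedly by a column stochastic matrix $\W$, and its speed is set by the spectral gap $\delta$. When $d$ is large, messages are compressed with some ratio $\omega\in(0,1]$. On undirected graphs, compressed gossip gains a digit of accuracy in $O(\omega^{-1}\delta^{-1})$ rounds~\cite{KSJ,ZYX}. Compressed and quantized methods for directed graphs appear in~\cite{Carli,Taheri,Song}.

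Toghani and Uribe~\cite{TU} showed that push-sum tolerates every compression ratio, at a cost of $O(\omega^{-2}\delta^{-2})$ rounds per digit, and conjectured that the dependence on $\omega\delta$ is linear. Bounds of this kind describe particular iterations. They leave open how much of the cost is forced by the network and the message length.

Information theory answers this within a factor of two. A cut-set bound says that each agent must send one full vector. Collecting the sum at a root and sending it back costs two. For networks that mix their messages over a finite field, the second cost follows from multicast coding~\cite{ADT} and its duality with summation~\cite{ZPGS}. A similar gap between the general bounds appears for point-to-point links in~\cite{SE,ZS}, and tree networks are treated in~\cite{YGK}. The factor multiplies the exponent of the linear rate, so it separates an error $\varepsilon$ from an error $\varepsilon^2$. \textit{Our goal is to find the true cost of compressed consensus for every directed graph and every mixing matrix.}

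Our contributions are the following.
\begin{itemize}
\item We give a linear algorithm that communicates only through $\W$ and computes~\eqref{eq:cons} exactly in $(2-1/\nu)\lceil1/\omega\rceil+3D$ rounds. Thus the costs of compression and of the network add. We prove that the leading constant is optimal for every $\W$.
\item We extend the lower bound to all nonlinear, randomized, and approximate algorithms with finite word length.
\item When messages are received separately, we show that the optimal linear rate is the value of a linear program on the vertex cuts of the graph.
\item We find the leading term of the number of rounds needed to solve strongly convex instances of~\eqref{eq:opt} to their statistical accuracy.
\end{itemize}

Section~\ref{sec:setup} describes the models, the algorithm, and the results. Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:examples} evaluates the rates on standard networks, and Section~\ref{sec:conclusion} concludes.

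\noindent\textbf{Notation:} Vectors and matrices are boldface, and $\mb e_i$ is the $i$-th unit vector. For $\mc A\subseteq[n]$ we write $\pi(\mc A)=\sum_{i\in\mc A}\pi_i$. Entrywise rounding to the nearest integer is $\lfloor\cdot\rceil$. Logarithms have base two. Entropy, differential entropy, and mutual information are $H$, $\mathsf h$, and $I$.

\section{Problem Setup, Algorithm, \& Results}\label{sec:setup}

\noindent\textbf{$\diamond$ Communication Network:}
The graph $\mc G=([n],\mc E)$ is fixed, directed, and strongly connected, with diameter $D$. The mixing matrix $\W$ is column stochastic, and for $i\ne j$ we have $\W_{ij}>0$ exactly when $(j,i)\in\mc E$. In round $t$, agent $i$ broadcasts one message $\q_i(t)$ to its out-neighbors. The message depends on its input and its earlier observations. After $T$ rounds the agent outputs $\mb z_i$. Algorithms may be designed with knowledge of $\W$.

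\noindent\textbf{$\diamond$ Compressed Messages:}
We study three models.
\begin{itemize}
\item[(L)] \emph{Linear mixing.} Messages lie in $\R^k$, and $\omega:=k/d\le1$. Agent $i$ observes only $\y_i(t)=\sum_j\W_{ij}\q_j(t)$. Messages and outputs are fixed linear functions of the agent's data.
\item[(M)] \emph{Finite-precision mixing.} A message consists of $k$ integers in $[-2^{p-1},2^{p-1})$. Agent $i$ observes only $\y_i(t)=\lfloor\sum_j\W_{ij}\q_j(t)\rceil$.
\item[(S)] \emph{Separate reception.} A message of agent $i$ consists of $b_i\ge1$ bits. Each agent observes the message of each in-neighbor.
\end{itemize}
The matrix recursions in~\cite{TU,Taheri} use the network only through products with $\W$. If all agents keep the same $k$ coordinates, their vector messages are exchanged as in (L). Model (S) contains every broadcast method with messages of bounded length, whatever its compression operator.

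In (M) and (S), messages and outputs are arbitrary functions of the agent's data and of a shared random seed. The error of an algorithm is the number $\varepsilon\ge0$ given by
\[
\varepsilon^2:=\sup_{\x_1,\dots,\x_n\in[0,1]^d}\ \max_i\ \tfrac1d\,\E\|\mb z_i-\bar\x\|^2 .
\]
We call $\rho>0$ \emph{attainable} if, for all large integers $P$, a deterministic algorithm with at most $dP/\rho$ rounds gives every agent the exact sum of any vectors $\mb w_i\in\Z^d$ with $\|\mb w_i\|_\infty\le2^P$. Rounding the inputs to $\lfloor\rho T/d\rfloor$ binary places then gives
\begin{align}\label{eq:rate}
\varepsilon\le2^{-\rho T/d}\qquad\text{for all large }T.
\end{align}
If the agents can compute $u$ sums of $l$-bit nonnegative integers in $T_0$ rounds, then every $\rho<ul/T_0$ is attainable. They add $2^P$ to each entry, cut it into $l$-bit digits, and sum the digits.

\noindent\textbf{$\diamond$ Network Parameters:}
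Suppose that the agents send the entries of $\q\in\R^n$. Agent $i$ then knows $q_i$ and $[\W\q]_i$, so it knows $\mb u^\top\q$ for all $\mb u$ in the plane
\[
\Pl_i:=\operatorname{span}\{\mb e_i,\W^\top\mb e_i\}.
\]
Strong connectivity gives $\dim\Pl_i=2$. We define $\nu=\nu(\W)$ as the maximum of $\sum_i\lambda_i$ over $\lambda\in\R^n_{\ge0}$ subject to
\begin{align}\label{eq:nu}
\sum_{i=1}^n\lambda_i\dim(\Pl_i\cap\U)\le\dim\U
\end{align}
for all subspaces $\U\subseteq\R^n$. This is the fractional matroid matching number of the planes, a notion due to Vande Vate~\cite{VV}; see~\cite{OS} for algorithms. It satisfies $1\le\nu\le n/2$.

A \emph{separation} of $\mc G$ is a partition $(\mc A,\mc B,\mc F)$ of $[n]$ with $\mc A,\mc F\neq\emptyset$ and no edge from $\mc F$ to $\mc A$. Strong connectivity forces $\mc B\ne\emptyset$. We define $\Gamma$ as the largest $\rho\le\min_ib_i$ for which some $\pi\in\R^n_{\ge0}$ satisfies
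\begin{align}\label{eq:Gamma}
\pi([n])=\rho,\qquad \pi(\mc F)\le\sum_{i\in\mc B}(b_i-\rho)
\end{align}
for all separations. If all budgets equal $b$, then
\begin{align}\label{eq:psi}
\Gamma=\frac b{1+\psi},\qquad
\psi:=\min_{\hat\pi}\max_{(\mc A,\mc B,\mc F)}\frac{\hat\pi(\mc F)}{|\mc B|},
\end{align}
where $\hat\pi$ ranges over probability vectors and an empty maximum is zero.

\noindent\textbf{$\diamond$ Algorithm:}
Algorithm~\ref{alg} states our method for $k=1$. For larger $k$, we run $k$ copies on blocks of $\lceil d/k\rceil$ coordinates.

Gathering the sum $\mb s=\sum_i\x_i$ at one agent takes about $d$ rounds, and spreading it takes $d$ more. The algorithm lets these two tasks share $m\approx d/\nu$ rounds. During the shared rounds, no agent needs to hold the sum. It is encoded in the transmitted vectors $\q(t)$, through their projections on two subspaces that meet the planes $\Pl_i$. On average, each agent writes one number into $\mb s$ and reads one number of $\mb s$ per shared round.

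\begin{algorithm}[t]
\caption{Exact Averaging with Shared Rounds}\label{alg}
\textbf{input:} vectors $\x_i\in\R^d$, $m=2\lfloor d/(2\nu)\rfloor$, and matrices $\mb K_i,\mb R_i,\mb L_i$ from the proof of Theorem~\ref{thm:exact}.
\begin{algorithmic}[1]
\STATE \emph{Gather} (Lemma~\ref{lem:spread}): in $d-m+2D-1$ rounds, compute local vectors $\mb v_i$ with $\sum_i\mb R_i\mb v_i=\mb s$
\FOR{$t=1,\dots,m$, in parallel for all $i\in[n]$}
\STATE send $q_i(t):=[\mb v_i]_t+\sum_{t'<t}[\mb K_i]_{tt'}\,y_i(t')$
\STATE observe $y_i(t)=\sum_j\W_{ij}q_j(t)$
\ENDFOR
\STATE compute $\mb L_i\mb s$ from $\mb v_i$ and $y_i(1),\dots,y_i(m)$
\STATE \emph{Spread} (Lemma~\ref{lem:spread}): in $d-m+D-1$ rounds, recover $\mb s$
\STATE output $\mb z_i:=\mb s/n$
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\caption{Rounds for \textbf{decentralized consensus}. The first three rows show only the dependence on $\omega$, $\delta$, and $\varepsilon$.}\label{tab:compare}
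\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lccl}\toprule
Method & Directed & Knows $\W$ & Rounds\\\midrule
Koloskova et al.~\cite{KSJ} & no & no & $O(\omega^{-1}\delta^{-2}\log\frac1\varepsilon)$\\
Zhang et al.~\cite{ZYX} & no & no & $O(\omega^{-1}\delta^{-1}\log\frac1\varepsilon)$\\
Toghani \& Uribe~\cite{TU} & yes & no & $O(\omega^{-2}\delta^{-2}\log\frac1\varepsilon)$\\
\cite{SH}, applied blockwise & yes & yes & $O(n/\omega)$, exact\\\midrule
\textbf{This work}, upper bound & yes & yes & $(2-\frac1\nu)\lceil\frac1\omega\rceil+3D$, exact\\
\textbf{This work}, lower bound & yes & yes & $\max\{(2-\frac1\nu)\frac1\omega,D\}$, exact\\\bottomrule
\end{tabular}}
\end{table}

\noindent\textbf{$\diamond$ Assumptions \& Highlights of the Results:}
Table~\ref{tab:compare} compares Theorem~\ref{thm:exact} with earlier bounds. Theorems~\ref{thm:mixed} and~\ref{thm:separate} identify the best exponent $\rho$ in~\eqref{eq:rate}. With $b$ bits per message, where $b=kp$ in (M), it is
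\[
\frac{(1+o(1))\,b}{2-1/\nu}\ \text{ in (M) as }p\to\infty,\qquad \frac b{1+\psi}\ \text{ in (S)}.
\]

These results are limits on communication, and our algorithms use more information than those of~\cite{KSJ,ZYX,TU}. They choose their own compression, and their coefficients depend on the whole network. The coefficients may be badly conditioned, so the word length needed in (M) depends on $\W$. We do not address the conjecture of~\cite{TU} about its own iteration.

The recent studies~\cite{ZS,BC,Tyurin} concern networks in which each link has its own bandwidth. That setting coincides with ours on the directed ring. There our constant is the familiar cost $2-2/n$ of ring all-reduce~\cite{PY}, and we claim no novelty for this case.

For Problem~\eqref{eq:opt} we use the following assumptions, with constants known to the agents.

\begin{assumption}[Bounded Variance]\label{as:var}
Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$.
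\end{assumption}

\begin{assumption}[Strong Convexity and Smoothness]\label{as:sc}
For all $i$ and $\x$, $\mu\mb I\preceq\nabla^2f_i(\x)\preceq L\mb I$ with $\mu>0$. Moreover, $\|\nabla f_i(\mb0)\|\le G$ with $G>0$.
\end{assumption}

\begin{assumption}[Lipschitz Hessians]\label{as:hess}
Each $\nabla^2f_i$ is $L_2$-Lipschitz.
\end{assumption}

With $M$ samples per agent, Theorem~\ref{thm:opt} shows that a mean squared error of order $1/M$ costs $(1+o(1))\,d\log M/(2\Gamma)$ rounds in (S). The leading term does not depend on $L/\mu$.

\section{Convergence Analysis}\label{sec:analysis}

We begin with two descriptions of $\nu$. The first drives the algorithm, and the second drives the lower bounds. Let $\mb B_i:\R^n\to\R^2$ be the surjection $\mb B_i\q=(q_i,[\W\q]_i)$.

\begin{proposition}\label{prop:nu}
(i) There are subspaces $\U_1\subseteq\U_2\subseteq\R^n$ with $\dim\U_1+\dim\U_2=2\nu$ such that
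\begin{align}\label{eq:cover}
\dim(\Pl_i\cap\U_1)+\dim(\Pl_i\cap\U_2)\ge2\quad\text{for all }i,
\end{align}
and $\U_a=\sum_i(\Pl_i\cap\U_a)$ for $a=1,2$.

(ii) There are $\lambda_i\ge0$ and $\theta_i\in[0,1]$ with $\sum_i\lambda_i=\nu$ and $\sum_i\theta_i=n-2\nu$ such that every subspace $\mc Q\subseteq\R^n$ satisfies
\begin{align}\label{eq:dimBL}
\dim\mc Q\le\sum_i\lambda_i\dim(\mb B_i\mc Q)+\sum_i\theta_i\dim(\mb e_i^\top\mc Q).
\end{align}
\end{proposition}

Part (i) is the min-max theorem of~\cite{VV}, which we prove for completeness. The link between~\eqref{eq:nu} and Brascamp--Lieb inequalities was observed in~\cite{FSG}.

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
Dimensions are integers, so~\eqref{eq:nu} contains finitely many distinct constraints. For any subspace $\Pl$, the function $g(\U)=\dim(\Pl\cap\U)$ satisfies
\begin{align}\label{eq:super}
g(\U)+g(\U')\le g(\U\cap\U')+g(\U+\U'),
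\end{align}
with equality when $\Pl=\R^n$.

(i) Linear programming duality gives finitely many weights $w_\U>0$ on nonzero subspaces with $\sum w_\U\dim\U=\nu$ and $\sum w_\U\dim(\Pl_i\cap\U)\ge1$ for all $i$. Choose such weights to maximize $\sum w_\U(\dim\U)^2$. A maximum exists because the weights are bounded and there are finitely many patterns of dimensions. If two weighted subspaces were incomparable, we could move equal weight from them to their intersection and their sum. By~\eqref{eq:super} this preserves the conditions, and it increases the objective. Hence the weighted subspaces form a chain.

Place them in decreasing order on consecutive intervals of lengths $w_\U$, starting at zero and followed by $\{\mb0\}$. This defines a left-continuous step function $\U(s)$ for $s>0$. For each $s\in(0,\frac12)$, the pair $\U(1-s)\subseteq\U(s)$ satisfies~\eqref{eq:cover}. Otherwise, some $\Pl_i$ meets these subspaces in dimensions $0$ and at most $1$, and left-continuity gives
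\[
\int_0^\infty\dim(\Pl_i\cap\U(r))\,dr<2s+(1-2s)=1,
\]
a contradiction. Since $\int_0^{1/2}[\dim\U(s)+\dim\U(1-s)]\,ds\le\nu$, one such pair has total dimension at most $2\nu$.

Conversely, adding two instances of~\eqref{eq:nu} shows that every pair satisfying~\eqref{eq:cover} has total dimension at least $2\nu$. Replacing $\U_a$ by $\sum_i(\Pl_i\cap\U_a)$ preserves~\eqref{eq:cover}, so it cannot shrink either subspace.

(ii) Fix an optimal $\lambda$. Choose $\theta\ge0$ with the largest sum such that, for all $\U$,
\[
g(\U):=\sum_i\lambda_i\dim(\Pl_i\cap\U)+\sum_{i:\,\mb e_i\in\U}\theta_i\le\dim\U .
\]
Taking $\U=\operatorname{span}\{\mb e_i\}$ gives $\theta_i\le1$. This $g$ satisfies~\eqref{eq:super}, so the subspaces with $g(\U)=\dim\U$ are closed under sums. By maximality, each $\mb e_i$ lies in one of them. Hence $g(\R^n)=n$, which means $2\nu+\sum_i\theta_i=n$. Finally, the right side of~\eqref{eq:dimBL} equals $n-g(\mc Q^\perp)$, which is at least $\dim\mc Q$.
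\end{proof}

A \emph{step} is a round of (L) or (M) with $k=1$. The next lemma supplies the first and last phases of Algorithm~\ref{alg}. It uses generic coefficients as in~\cite{KM,SH} and transposition as in~\cite{ZPGS}.

\begin{lemma}\label{lem:spread}
Let $m\le d$ be an integer. Each of the following tasks has a linear algorithm with $d-m+D-1$ steps.

(i) \emph{Spread.} The matrices $\mb L_i$ have $d$ columns and rank at least $m$, and together their rows span $\R^d$. Agent $i$ holds $\mb L_i\mb s$, and all agents must output $\mb s$.

(ii) \emph{Gather.} The matrices $\mb R_i$ have $d$ rows and rank at least $m$, and together their columns span $\R^d$. Agent $i$ holds $\x_i$ and must output $\mb v_i$, with $\sum_i\mb R_i\mb v_i=\sum_i\x_i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Stack the inputs, messages, observations, and outputs by agent. A linear algorithm with $\tau$ steps has the form
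\[
\q=\mb A\x+\mb K\y,\qquad \y=\widetilde\W\q,\qquad \mb z=\mb E\x+\mb C\y,
\]
where $\widetilde\W=\W\otimes\mb I_\tau$. The matrices $\mb A,\mb K,\mb E,\mb C$ are block diagonal, and the blocks of $\mb K$ are strictly lower triangular. As $\mb K\widetilde\W$ is nilpotent, the observations depend polynomially on $(\mb A,\mb K)$.

(i) Agent $r$ can decode when the map $\mb s\mapsto(\mb L_r\mb s,\y_r)$ has a nonzero $d\times d$ minor. A product of nonzero real polynomials is nonzero. It therefore suffices to find one good choice of $(\mb A,\mb K)$ for each $r$ separately.

Choose entries $s_1,\dots,s_u$ of the other agents' inputs, with $u\le d-m$, that together with $\mb L_r\mb s$ determine $\mb s$. Let agent $i_l$ hold $s_l$, and let $\Delta_l\in[1,D]$ be the distance from $i_l$ to $r$. Every agent retransmits its last observation, initially zero. In step $l+D-\Delta_l$, agent $i_l$ adds $s_l$ to its message. Then
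\[
y_r(l+D-1)=\sum_{j\le l}[\W^{\,l-j+\Delta_j}]_{r\,i_j}\,s_j ,
\]
because $[\W^t]_{r\,i_j}=0$ for $t<\Delta_j$. The coefficient of $s_l$ is positive, so this triangular system determines $s_1,\dots,s_u$.

(ii) Part (i) used only nonnegativity and the diameter, so it applies to $\W^\top$ with $\mb L_i=\mb R_i^\top$. The resulting algorithm has the transfer matrix
\[
\mb M=\mb E+\mb C\widetilde\W^\top(\mb I-\mb K\widetilde\W^\top)^{-1}\mb A,
\]
and $\mb M\mb R^\top=\mb1\otimes\mb I_d$ for $\mb R=[\mb R_1,\dots,\mb R_n]$. Its transpose is
\[
\mb M^\top=\mb E^\top+\mb A^\top\widetilde\W(\mb I-\mb K^\top\widetilde\W)^{-1}\mb C^\top .
\]
With the steps numbered in reverse, this is the transfer matrix of a linear algorithm for $\W$. It satisfies $\mb R\mb M^\top=\mb1^\top\otimes\mb I_d$, as required.
\end{proof}

We now state the main result.

\begin{theorem}[Exact Consensus]\label{thm:exact}
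In model (L), let $T^\star$ be the least number of rounds after which $\mb z_i=\bar\x$ for all agents and all inputs. For every $\W$ and every $\omega=k/d$,
\[
\max\Big\{\Big(2-\frac1\nu\Big)\frac1\omega,\,D\Big\}\le T^\star\le\Big(2-\frac1\nu\Big)\Big\lceil\frac1\omega\Big\rceil+3D .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} It suffices to treat $k=1$. Let $m=2\lfloor d/(2\nu)\rfloor$, and let the rows of $\mb U_a$ be a basis of the subspace $\U_a$ from Proposition~\ref{prop:nu}. Consider the $m$ shared steps of Algorithm~\ref{alg} with arbitrary vectors $\mb v_i\in\R^m$. Append to $\mb v_1$ a vector $\mb v_0\in\R^{d-m\nu}$, which is not transmitted in these steps. Define
\begin{align}\label{eq:s}
\mb s:=\big(\mb U_1\q(1),\mb U_2\q(2),\mb U_1\q(3),\dots,\mb U_2\q(m),\mb v_0\big).
\end{align}
This vector has $d$ entries and is linear in the $\mb v_i$, so $\mb s=\sum_i\mb R_i\mb v_i$ for some matrices $\mb R_i$. For every choice of the $\mb K_i$, the map from the $\mb v_i$ to $(\q,\mb v_0)$ is a bijection. Hence the columns of the $\mb R_i$ span $\R^d$.

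We first count what each agent reads. Agent $i$ knows $\mb u^\top\q(t)$ for $\mb u\in\Pl_i\cap\U_1$ when $t$ is odd, and for $\mb u\in\Pl_i\cap\U_2$ when $t$ is even. Agent $1$ also knows $\mb v_0$. These quantities are linear functions of $\mb s$, which we collect as $\mb L_i\mb s$. By~\eqref{eq:cover}, $\mb L_i$ has rank at least $m$. Since $\U_a=\sum_i(\Pl_i\cap\U_a)$, the rows of the $\mb L_i$ span $\R^d$.

Next, we choose the $\mb K_j$ so that every $\mb R_i$ has rank at least $m-D$. The entries of $\mb R_i$ are polynomials in the $\mb K_j$, so again we may treat each $i$ separately. Let only $\mb v_i$ be nonzero.
\begin{itemize}
\item Suppose that $\U_1$ contains some $\mb u\ne\mb0$. Then $\mb u^\top\q(t)$ is a function of $\mb s$ for every $t$. Take a shortest path from $i$ to the support of $\mb u$, of length $\Delta\le D$. Let the agents after $i$ on the path retransmit their last observation, and set all other $\mb K_j$ to zero. Then $\mb u^\top\q(t)$ is a nonzero multiple of $[\mb v_i]_{t-\Delta}$ plus a combination of earlier entries. The rank is at least $m-\Delta$.
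\item Suppose that $\U_1=\{\mb0\}$. Then~\eqref{eq:cover} forces $\U_2=\R^n$. Let one out-neighbor $j\ne i$ retransmit its last observation in even steps, and use no other feedback. Then $q_i(2l)=[\mb v_i]_{2l}$ and $q_j(2l)=\W_{ji}[\mb v_i]_{2l-1}$. The rank is at least $m$.
\end{itemize}

Lemma~\ref{lem:spread}(ii), with $m-D$ in place of $m$, makes the vector~\eqref{eq:s} equal to $\sum_i\x_i$. After the shared steps, Lemma~\ref{lem:spread}(i) delivers it to all agents. Since $m>d/\nu-2$, the number of steps is
\[
2d-m+3D-2\le(2-1/\nu)\,d+3D .
\]

\emph{Lower bound.} An input affects an agent at distance $D$ only after $D$ rounds, so $T^\star\ge D$. Now unroll an exact algorithm with $T$ rounds into $\tau=kT$ steps. Let $\mc Z$ be the space of inputs with $\sum_i\x_i=\mb0$. Let $\mc Z_t\subseteq\mc Z$ consist of those for which $\q(1)=\dots=\q(t-1)=\mb0$, and let $\mc Q_t\subseteq\R^n$ be the image of $\mc Z_t$ under $\q(t)$. We evaluate each term of~\eqref{eq:dimBL} along these subspaces.

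Suppose that an input produces only zero messages. By induction on $t$, the same is true after all $\x_j$ with $j\ne i$ are set to zero. An agent $j\neq i$ then outputs zero, so $\x_i=\mb0$. Thus $\mc Z_{\tau+1}=\{\mb0\}$, and
\begin{align}\label{eq:lb1}
\sum_t\dim\mc Q_t=\dim\mc Z=(n-1)d .
\end{align}

The output map $(\x_i,\y_i)\mapsto\mb z_i$ from $\R^{d+\tau}$ to $\R^d$ is onto, and the output is zero for inputs in $\mc Z$. For these inputs, $(\x_i,\y_i)$ therefore lies in a space of dimension $\tau$. The sequence $(\mb B_i\q(t))_{t\le\tau}$ is a linear function of $(\x_i,\y_i)$, so it ranges over a space of dimension at most $\tau$. Inputs in $\mc Z_t$ give sequences that vanish before $t$ and whose $t$-th terms fill $\mb B_i\mc Q_t$. Hence
\begin{align}\label{eq:lb2}
\sum_t\dim(\mb B_i\mc Q_t)\le\tau .
\end{align}

Write $q_i(t)=\mb a_t^\top\x_i+(\text{terms in earlier observations})$. On $\mc Z_t$ we have $q_i(t)=\mb a_t^\top\x_i$ and $\mb a_{t'}^\top\x_i=0$ for $t'<t$. So $q_i(t)$ vanishes on $\mc Z_t$ unless $\mb a_t$ lies outside the span of the earlier $\mb a_{t'}$. Hence
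\begin{align}\label{eq:lb3}
\sum_t\dim(\mb e_i^\top\mc Q_t)\le d .
\end{align}

Summing~\eqref{eq:dimBL} over $t$ and using~\eqref{eq:lb1}--\eqref{eq:lb3} gives $(n-1)d\le\nu\tau+(n-2\nu)d$. This is $kT\ge(2-1/\nu)d$.
\end{proof}

Theorem~\ref{thm:exact} shows that compression down to $\omega\approx1/D$ changes the number of rounds only by a constant factor. It also lets the agents run centralized minibatch methods through $\W$. Let $R=2\lceil1/\omega\rceil+3D$, and alternate $R$ rounds of sampling with $R$ rounds of averaging. For a smooth non-convex $f$ that is bounded below, Assumption~\ref{as:var} and the standard analysis~\cite{GL} give an expected squared gradient norm $O(\sigma/\sqrt{nT}+(\omega^{-1}+D)/T)$. The second term in~\cite{TU} grows like $n\omega^{-2}\delta^{-4}/T$ and requires bounded gradients.

The lower bound above relies on linearity and exactness. To remove both, we replace dimension by entropy. Fix an algorithm in (M) or (S) whose error is at most $\varepsilon$, where $0<\varepsilon\le1/n$. Put
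\begin{align}\label{eq:N}
N:=\Big\lfloor\frac1{n\varepsilon}\Big\rfloor\ge\frac1{2n\varepsilon},\qquad h:=d\log N .
\end{align}
Let $\x_i=X_i/N$, with $X_1,\dots,X_n$ independent and uniform on $\{0,\dots,N-1\}^d$, and let $S=\sum_iX_i$. Then $h\le H(S)\le h+d\log n$. Below, $t$ counts steps in (M) and rounds in (S). We write $\Pi$ for the list of all messages, $\Pi_{<t}$ for those before time $t$, and $\Pi_{\mc A}$ for those sent by agents in $\mc A$. Let $V_i$ consist of $X_i$ and all observations of agent $i$. All entropies are conditioned on the random seed.

\begin{lemma}\label{lem:entropy}
Let $I_i:=\sum_tH(q_i(t)\mid\Pi_{<t})$. Then $H(\Pi)=\sum_iI_i$, and for every $i$,
\[
H(S\mid V_i)\le4d,\qquad h-I_i=H(X_i\mid\Pi)\le4d .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We have $\E\|nN\mb z_i-S\|^2\le d$. Rounding at most doubles the distance to an integer, so $\E\|\lfloor nN\mb z_i\rceil-S\|_1\le2d$. Comparison with the distribution $3^{-d}2^{-\|\cdot\|_1}$ on $\Z^d$ bounds the entropy of this difference by $2d+d\log3\le4d$. This proves the first inequality.

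Given $\Pi_{<t}$, the message $q_i(t)$ is a function of $X_i$. By induction, the inputs remain independent given $\Pi_{<t}$; this is the rectangle property of communication protocols. The chain rule then gives $H(\Pi)=\sum_iI_i$ and $I_i=I(X_i;\Pi)$. Finally, let $X_{-i}$ denote the other inputs. For any $j\ne i$,
\begin{align*}
H(X_i\mid\Pi)&=H(X_i\mid\Pi,X_{-i})\\
&=H(S\mid\Pi,X_{-i})\le H(S\mid V_j).\qedhere
\end{align*}
\end{proof}

We also use the entropic Brascamp--Lieb inequality, in the following form~\cite{BCCT,CC}. Let $\mb F_j:\R^n\to\R^{n_j}$ be finitely many linear surjections, and let $c_j\ge0$. Suppose that $\sum_jc_jn_j=n$ and that $\dim\mc Q\le\sum_jc_j\dim(\mb F_j\mc Q)$ for all subspaces $\mc Q$. Then there is $c_0<\infty$ such that
\begin{align}\label{eq:BL}
\mathsf h(Y)\le\sum_jc_j\,\mathsf h(\mb F_jY)+c_0
\end{align}
for every random vector $Y$ with a bounded, compactly supported density.

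\begin{theorem}[Consensus with Finite-Precision Mixing]\label{thm:mixed}
Consider model (M).

(i) There is a constant $c_\W$, depending only on $\W$, such that every algorithm with $T$ rounds has error
\[
\varepsilon\ge\frac{2^{-\bar\rho T/d}}{2^{13}n^2},\qquad\text{where }\ \bar\rho:=\frac{k(p+c_\W)}{2-1/\nu}.
\]

(ii) For every $\eta\in(0,1)$ there is $p_0$, depending only on $\W$ and $\eta$, such that $(1-\eta)kp/(2-1/\nu)$ is attainable for all $p\ge p_0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
(i) The claim is trivial if $\varepsilon>1/n$, so we work in the setting of~\eqref{eq:N}. Let $Q$ be a finitely supported random vector in $\Z^n$, and let $Y_i=\lfloor[\W Q]_i\rceil$. Let $\tilde Q$ be $Q$ plus an independent vector uniform on $[-\frac12,\frac12)^n$. Then $\mathsf h(\tilde Q)=H(Q)$ and $\mathsf h(\tilde Q_i)=H(Q_i)$. The row sums of $\W$ are at most $n$. Given $(Q_i,Y_i)$, the vector $\mb B_i\tilde Q$ therefore lies in a rectangle of area $n+1$, and
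\[
\mathsf h(\mb B_i\tilde Q)\le H(Q_i,Y_i)+\log(n+1).
\]
Proposition~\ref{prop:nu}(ii) verifies the hypotheses of~\eqref{eq:BL} for the maps $\mb B_i$ and $\mb e_i^\top$. Hence, for some $c_1$ depending only on $\W$,
\begin{align}\label{eq:discreteBL}
H(Q)\le\sum_i\lambda_iH(Q_i,Y_i)+\sum_i\theta_iH(Q_i)+c_1 .
\end{align}

Apply~\eqref{eq:discreteBL} to the conditional law of $\q(t)$ given $(S,\Pi_{<t})$, and sum over the $\tau=kT$ steps. Since conditioning reduces entropy and $V_i$ determines all $q_i(t)$ and $y_i(t)$,
\begin{align}\label{eq:sumBL}
H(\Pi\mid S)\le\sum_i\lambda_iH(V_i\mid S)+\sum_i\theta_iI_i+c_1\tau .
\end{align}
An observation takes at most $n2^p$ values, so Lemma~\ref{lem:entropy} gives
\begin{align*}
H(V_i\mid S)&=H(V_i)+H(S\mid V_i)-H(S)\\
&\le\tau(p+\log n)+4d .
\end{align*}
It also gives $H(\Pi\mid S)\ge\sum_iI_i-h-d\log n$ and $\sum_i(1-\theta_i)I_i\ge2\nu(h-4d)$. Substituting in~\eqref{eq:sumBL}, with $c_\W=\log n+c_1/\nu$, yields
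\[
(2\nu-1)h\le\nu\tau(p+c_\W)+12\nu d+d\log n .
\]
As $\nu\ge1$, we obtain $h\le\bar\rho T+12d+d\log n$. The claim follows from~\eqref{eq:N}.

(ii) Fix $d_0$. Theorem~\ref{thm:exact} gives a linear algorithm that computes $d_0$ sums in $\tau_0\le(2-1/\nu)d_0+3D$ steps. Run it with all messages and observations rounded. Each rounding is an additive disturbance of size at most $\frac12$. By linearity, there is $K\ge1$, depending only on $\W$ and $d_0$, such that each output entry changes by at most $K$ and each message has size at most $K(1+\max_i\|\x_i\|_\infty)$.

Use as inputs $3K$ times digits of $p-c$ bits. For a large enough constant $c=c(K)$, all messages fit in $p$ bits. Dividing the outputs by $3K$ and rounding recovers the digit sums exactly. With $k$ parallel copies, every $\rho<kd_0(p-c)/\tau_0$ is attainable. Choose first $d_0$ and then $p_0$ large.
\end{proof}

By Theorem~\ref{thm:mixed}, no nonlinear compression improves the constant $2-1/\nu$ while messages are mixed. We next drop the mixing. The lower bound charges the entropy of the transcript to the senders in time order, a device used by Csisz\'ar and Narayan~\cite{CN} for secret keys.

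\begin{theorem}[Consensus with Separate Reception]\label{thm:separate}
Consider model (S), with any graph and any budgets.

(i) Every algorithm with $T$ rounds has error $\varepsilon\ge2^{-\Gamma T/d}/(2^9n)$.

(ii) Every positive $\rho<\Gamma$ is attainable.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:separate}]
(i) We again work in the setting of~\eqref{eq:N}. Define
\[
J_i:=\sum_tH\big(q_i(t)\mid S,\Pi_{<t},q_1(t),\dots,q_{i-1}(t)\big)
\]
and $\pi_i:=I_i-J_i\ge0$. Thus $\pi_i$ is the information about $S$ that agent $i$ adds to the transcript. Since $H(S\mid\Pi)\le H(X_1\mid\Pi)+H(S\mid V_1)\le8d$,
\[
\pi([n])=H(\Pi)-H(\Pi\mid S)=I(S;\Pi)\ge h-8d .
\]

Fix a separation $(\mc A,\mc B,\mc F)$, and let $X$ be the list of all inputs. The pair $(X_{\mc A},\Pi_{\mc B})$ determines $\Pi_{\mc A}$ and every $V_i$ with $i\in\mc A$. Revealing first $S$, then $\Pi_{\mc F}$, and then the remaining inputs gives
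\begin{align*}
H(X\mid X_{\mc A},\Pi_{\mc B})\le{}&4d+H(\Pi_{\mc F}\mid S,\Pi_{\mc A},\Pi_{\mc B})\\
&+\sum_{i\notin\mc A}(h-I_i).
\end{align*}
By the chain rule, the middle term is at most $\sum_{i\in\mc F}J_i$. The left side equals $(n-|\mc A|)h-H(\Pi_{\mc B}\mid X_{\mc A})$. Therefore
\begin{align*}
T\sum_{i\in\mc B}b_i\ge H(\Pi_{\mc B}\mid X_{\mc A})&\ge\sum_{i\in\mc B}I_i+\pi(\mc F)-4d\\
&\ge|\mc B|(h-8d)+\pi(\mc F).
\end{align*}
Also $Tb_i\ge I_i\ge h-8d$ for every $i$. If $h>8d$, set $\rho=(h-8d)/T$ and scale $\pi/T$ down to total mass $\rho$. This satisfies~\eqref{eq:Gamma}. In all cases $h\le\Gamma T+8d$, and~\eqref{eq:N} gives the claim.

(ii) Take a rational optimal solution $(\Gamma,\pi)$ of~\eqref{eq:Gamma}, with common denominator $m$. Let $\mathbb F$ be a prime field with $2^{l-1}<|\mathbb F|<2^l$, where $l$ is large. A \emph{frame} consists of $ml$ rounds, in which agent $i$ can broadcast $mb_i$ symbols of $\mathbb F$. We sum $K$ blocks of $m\Gamma$ symbols each.

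In each block, assign $m\pi_j$ positions to agent $j$, and add the symbols in those positions along a spanning tree directed toward $j$. An agent at depth $u\ge1$ sends its partial sums for block $g$ in frame $g+n-1-u$. The roots hold the sums of block $g$ after frame $g+n-2$. Agent $i$ spends at most $m(\Gamma-\pi_i)$ symbols per frame on this task, which leaves it
\[
c_i:=m(b_i-\Gamma+\pi_i).
\]

Fix a receiver $r$. Consider flows to $r$ with supply $m\pi_j$ at each agent $j$, in which at most $c_i$ units leave agent $i$. A finite cut is given by a partition $(\mc A,\mc B,\mc F)$ with $r\in\mc A$ and no edge from $\mc F$ to $\mc A$, where $\mc F$ may be empty. Its capacity is
\[
m\pi(\mc A)+\sum_{i\in\mc B}c_i=m\Big[\Gamma-\pi(\mc F)+\sum_{i\in\mc B}(b_i-\Gamma)\Big]\ge m\Gamma .
\]
So an integral flow carries all supplies to $r$, along paths of at most $n-1$ hops.

Now unroll $K+2n$ frames into an acyclic network. Vertex $(i,f)$ represents agent $i$ after frame $f$ and has unlimited capacity to $(i,f+1)$. It also has $c_i$ unit edges to an auxiliary vertex, which has unlimited capacity to $(j,f+1)$ for each out-neighbor $j$. A source has $m\pi_j$ unit edges to $(j,g+n-2)$ for all $j$ and $g$. Shifting the above paths by one frame per block gives a flow of value $Km\Gamma$ from the source to the last copy of $r$.

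We apply the linear multicast theorem~\cite{Jaggi}: if each of $n$ sinks in an acyclic network with integer capacities admits a flow of value $u$ from the source, then a linear code over any finite field with more than $n$ elements delivers the same $u$ symbols to all sinks. Our source has exactly $u=Km\Gamma$ unit edges. They carry an invertible transform of the message, so we may let them carry the sums held by the roots. The operations of an auxiliary vertex are performed by the out-neighbors, each of which hears all $c_i$ symbols.

Digits of $l-1-\lceil\log n\rceil$ bits add in $\mathbb F$ without overflow. Hence every
\[
\rho<\Gamma\cdot\frac K{K+2n}\cdot\frac{l-1-\lceil\log n\rceil}l
\]
is attainable. Let $K$ and $l$ grow.
\end{proof}

The constraints~\eqref{eq:Gamma} have a simple meaning. Each agent in $\mc B$ spends $\rho$ bits per round to make its own input count. Only the rest of its budget can carry the parts of the sum that are completed in $\mc F$.

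We now turn to Problem~\eqref{eq:opt}, whose minimizer we denote by $\x^\star$. The method below combines innovation coding~\cite{KSJ,ZYX}, a quantized Newton iteration in the spirit of~\cite{ADA}, and a classical one-step estimator.

\begin{theorem}[Strongly Convex Stochastic Optimization]\label{thm:opt}
Consider model (M) or (S) under Assumptions~\ref{as:var}--\ref{as:hess}, and let $M\to\infty$ with all other parameters fixed.

(i) If $\rho$ is attainable, then an algorithm with at most $M$ stochastic gradients per agent and $(1+o(1))\,d\log M/(2\rho)$ rounds gives all agents a point $\mb z$ with
\[
\E\|\mb z-\x^\star\|^2\le\Big(\frac{\sigma^2}{\mu^2n}+o(1)\Big)\frac1M ,
\]
uniformly over the problem class.

(ii) Any algorithm with $\max_i\E\|\mb z_i-\x^\star\|^2=O(1/M)$ uniformly over the class needs $d\log M/(2\bar\rho)-O(1)$ rounds. Here $\bar\rho$ is as in Theorem~\ref{thm:mixed} for (M), and $\bar\rho=\Gamma$ for (S).
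\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) Put $\Lambda=\log M$, $\eta=\Lambda^{-3}$, and $\alpha=\Lambda^2/\sqrt M$. Constants below do not depend on $M$ or on the instance. To \emph{average with range $R$ and grid $\Delta$}, the agents clip their entries to $[-R,R]$, round them to $\Delta\Z$, and compute the exact average of the results. This takes $(d/\rho)(\log(R/\Delta)+O(1))$ rounds. Since the sums are exact, all agents hold the same iterates.

Let $\mb g_i(\x)$ be the entrywise median of $\lceil16\Lambda\rceil$ equal-sized sample means, formed from $\lfloor M/\Lambda^2\rfloor$ fresh stochastic gradients at $\x$. By the Chebyshev and Hoeffding inequalities, $\|\mb g_i(\x)-\nabla f_i(\x)\|\le\alpha$ except with probability $O(M^{-2})$. We use $O(\Lambda)$ such estimates. They consume $o(M)$ samples, and all are accurate except with probability $o(1/M)$. The final output is projected on the ball of radius $G/\mu$ about zero, which contains $\x^\star$; it is zero if the matrix $\mb H$ below is singular. The exceptional event thus contributes $o(1/M)$, and we assume that it does not occur.

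\emph{Initialization.} Run gradient descent from zero with stepsize $1/L$, averaging the $\mb g_i$ with a large constant range and grid $\eta^2$. Each iteration multiplies the distance to $\x^\star$ by at most $1-\mu/L$ and adds $O(\eta^2)$. The iterates stay bounded, so nothing is clipped. After $O(\log\frac1\eta)$ iterations we reach $\x(0)$ with $\|\x(0)-\x^\star\|\le\eta$.

Agent $i$ forms the matrix with columns $[\mb g_i(\x(0)+\eta\mb e_l)-\mb g_i(\x(0))]/\eta$ and rounds it to the grid $\eta$, obtaining $\mb H_i$. The agents compute $\mb H=\frac1n\sum_i\mb H_i$. By Assumption~\ref{as:hess}, $\|\mb H_i-\nabla^2f_i(\x)\|=O(\eta)$ whenever $\|\x-\x^\star\|\le\eta$. On this ball, the maps
\[
\phi_i(\x):=\mb H_i\x-\nabla f_i(\x)
\]
are therefore $O(\eta)$-Lipschitz. Moreover,
\begin{align}\label{eq:fixed}
\x^\star=\mb H^{-1}\frac1n\sum_i\phi_i(\x^\star),\qquad\|\mb H^{-1}\|\le\frac{1+O(\eta)}\mu .
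\end{align}
Let $\hat\phi_i(1)$ be $\mb H_i\x(0)-\mb g_i(\x(0))$ rounded to the grid $\eta^2$, and average these vectors. Each lies within $O(\eta^2)$, and hence within $r_1:=\mu\eta/2$, of $\phi_i(\x^\star)$. So far we have used $O(\log^2\frac1\eta)=o(\Lambda)$ rounds.

\emph{Refinement.} Suppose that $\|\hat\phi_i(j)-\phi_i(\x^\star)\|\le r_j$ for all $i$, where $\alpha\le r_j\le r_1$. Suppose also that all agents know
\[
\x(j):=\mb H^{-1}\frac1n\sum_i\hat\phi_i(j).
\]
By~\eqref{eq:fixed}, $\|\x(j)-\x^\star\|\le2r_j/\mu\le\eta$. Agent $i$ computes the innovation
\[
\mb u_i:=\mb H_i\x(j)-\mb g_i(\x(j))-\hat\phi_i(j),
\]
whose norm is at most $r_j+O(\eta r_j)+\alpha\le3r_j$. The agents average the $\mb u_i$ with range $3r_j$ and grid $\eta r_j$. Each adds its rounded innovation to $\hat\phi_i(j)$ to obtain $\hat\phi_i(j+1)$. The new error is at most $O(\eta r_j)+\alpha$, so the hypothesis holds with
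\[
r_{j+1}:=K\max\{\eta r_j,\alpha\}
\]
for a constant $K\geq1$. Stop at the first $J$ with $r_J=K\alpha$. This takes at most $1+\Lambda/(2\log\frac1{K\eta})$ iterations of $(d/\rho)(\log\frac1\eta+O(1))$ rounds each. The total is $(1+o(1))\,d\Lambda/(2\rho)$.

\emph{Final step.} Perform one more iteration with range $3r_J$ and grid $1/(\Lambda\sqrt M)$, which takes $O(\log\Lambda)$ rounds. In it, replace $\mb g_i$ by the mean of the remaining $(1-o(1))M$ samples. Given the past, the $\mb u_i$ are independent, with $\|\E\mb u_i\|\le2r_J$ and variance at most $v=(1+o(1))\sigma^2/M$.

Clipping is $1$-Lipschitz, so it does not increase the variance. It acts only if $\|\mb u_i-\E\mb u_i\|>r_J$, and then moves $\mb u_i$ by at most $\|\mb u_i-\E\mb u_i\|$. It thus shifts the mean by at most $v/r_J=o(M^{-1/2})$. The rounding error and $\|\phi_i(\x(J))-\phi_i(\x^\star)\|=O(\eta\alpha)$ are also $o(M^{-1/2})$. Hence
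\[
\E\Big\|\frac1n\sum_i\big(\hat\phi_i(J+1)-\phi_i(\x^\star)\big)\Big\|^2\le\frac vn+o\Big(\frac1M\Big).
\]
The output $\mb z$ is the projection of $\x(J+1)$, and~\eqref{eq:fixed} gives the claim.

(ii) Take $f_i(\x)=\frac\mu2\|\x-c\,\x_i\|^2$ with exact gradients, where $c=G/(\mu\sqrt d)$ and $\x_i\in[0,1]^d$. Then $\x^\star=c\,\bar\x$. By Theorems~\ref{thm:mixed}(i) and~\ref{thm:separate}(i), the worst mean squared error after $T$ rounds is at least a positive constant times $2^{-2\bar\rho T/d}$.
\end{proof}

Setting $\sigma=0$ shows that, with exact gradients, every attainable exponent for consensus is also an exponent for Problem~\eqref{eq:opt}. The condition number affects only lower-order terms.

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} lists the two constants for standard networks. Each is the number of vectors that an agent must be able to send per vector averaged, and the cut-set bound for both is $1$. All values are derived exactly; we report no simulations.

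\begin{table}[t]
\caption{Optimal communication per vector averaged.}\label{tab:examples}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lcc}\toprule
Network & Mixed: $2-1/\nu$ & Separate: $1+\psi$\\\midrule
Directed ring & $2-2/n$ & $2-2/n$\\
Bidirectional ring, $4\mid n$ & $2-2/n$ & $\frac32(1-1/n)$\\
Hypercube, $n=2^r$ & $2-2/n$ & $(1+1/r)(1-1/n)$\\
Complete, generic weights, $n$ even & $2-2/n$ & $1$\\
Complete, uniform weights & $1$ & $1$\\
Bidirectional star & $1$ & $1$\\\bottomrule
\end{tabular}}
\end{table}

\subsection{Mixed Reception}
Suppose that $\W$ has a nonsingular $r\times r$ submatrix whose row and column sets are disjoint. The planes of these rows form a direct sum, so $\nu\ge r$. This gives $\nu=n/2$ in rows two to four of the table. On the ring, use the agents congruent to $0$ or $1$ modulo $4$. On the hypercube, use a facet. On the complete graph, use any half of the agents.

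On the directed ring, $\Pl_i=\operatorname{span}\{\mb e_{i-1},\mb e_i\}$. Every pivot position in an echelon basis of $\Pl_i\cap\U$ is a pivot position of $\U$ that lies in $\{i-1,i\}$. So $\lambda_i=1/2$ is feasible in~\eqref{eq:nu}, and $\nu=n/2$. In the last two rows all planes share a nonzero vector, so $\nu=1$.

The weights matter even for three agents. On the complete triangle, the planes share a nonzero vector exactly when
\[
\W_{12}\W_{23}\W_{31}=\W_{13}\W_{32}\W_{21},
\]
that is, when the Markov chain is reversible. Since $2\nu$ is an integer, Proposition~\ref{prop:nu}(i) shows that the cost is $1$ for reversible weights and $4/3$ for all others.

\subsection{Separate Reception}
Suppose that every separation has $|\mc B|\ge r$. The uniform $\hat\pi$ in~\eqref{eq:psi} then gives $\psi\le(n-r-1)/(nr)$. If all in-degrees and out-degrees equal $r$, averaging over the separations with $\mc A=\{i\}$ and $\mc B$ the in-neighbors of $i$ proves equality. This covers the first three rows. In the last three, one agent reaches all others in one hop and never lies in $\mc F$, so $\psi=0$. On large hypercubes, reading messages separately therefore nearly doubles the exponent of the linear rate.

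\section{Conclusions}\label{sec:conclusion}
We determined the cost of compressed consensus on every static, strongly connected directed network. When agents communicate through a mixing matrix, each averaged vector costs $2-1/\nu$ transmitted vectors, and exact linear averaging needs only $O(D)$ further rounds. When messages are received separately and budgets are equal, the cost is $1+\psi$. The same constants govern strongly convex stochastic optimization with Lipschitz Hessians. Three questions remain open: the exact rate of model (M) at a fixed word length, whether well-conditioned and locally computed coefficients can approach Theorem~\ref{thm:exact}, and whether Theorem~\ref{thm:opt} holds without Assumption~\ref{as:hess}.

\end{document}
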